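# DETECTION LIMITS FOR RESIDUAL PLOTS READ ONE AT A TIME

Claude

*Autonomous unpublished manuscript*

*Abstract:* We determine how large a departure from a linear model must be before it shows in one of polynomially many residual plots. The setting is random design regression on $d$ predictors, with a design density bounded away from zero and infinity, normal errors, and a $\beta$-Hölder regression function. For $k$-dimensional plotting variables and $\beta>k/4$, the minimax separation rate in $L^2$ is $n^{-2\beta/(4\beta+2d-k)}$, up to logarithmic factors. This holds for arbitrary readings of raw plots under a Bonferroni-type error budget, when the fitted coefficients are rounded. It also holds under exact calibration for binned plots with a polynomially small minimum bin width, if they are read either arbitrarily with a small fixed noise or without noise by extra sums of squares. Under these rules, ordinary residual plots behave as if there were $2d-1$ predictors. In contrast, Domain Splitting with fits of sufficient degree attains the rate $n^{-2\beta/(4\beta+d)}$ when $\beta>d/4$.

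*Key words and phrases:* Curse of dimensionality, diagnostic plot, Domain Splitting, goodness-of-fit, minimax testing, projection pursuit.

## 1. Introduction

Suppose that a linear function has been fitted to data from the regression model
$$Y_i=g(X_i)+\sigma Z_i,\qquad i=1,\dots,n,$$
with $d$ predictors. The customary check is to plot the residuals against one variable after another, and to doubt the fit if some plot shows a pattern. Müller and Zhao (1999) proposed a different diagnostic, Domain Splitting, which follows the residual mean square as the domain is cut into more and more pieces with a separate fit on each. In their Figure 3 it exposes a lack of fit that four residual plots miss.

One could reply that four plots were too few. The departure in that example is a sum of two ridge functions, and by uniqueness of Fourier transforms every departure has a nonzero conditional mean along some direction. The question is whether residual plots remain inferior when one may look in very many directions and read each plot as well as possible.

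We show that they do, by a power of $n$. Take normal errors, a random design whose density is bounded away from zero and infinity, and a regression function of Hölder smoothness $\beta$. For plots against $k$-dimensional variables and $\beta>k/4$, the smallest uniformly detectable departure has $L^2$ norm
$$\rho_{n,k}=n^{-2\beta/(4\beta+2d-k)},\tag{1.1}$$
up to logarithmic factors. We prove this for three ways of reading polynomially many plots:

- arbitrary readings of raw plots against polynomial variables of bounded degree, with a Bonferroni-type error budget and rounded fitted coefficients;
- arbitrary readings of binned plots, each subject to a small fixed noise, with exact calibration;
- noiseless maxima of extra sums of squares from binned plots, with exact calibration.

The binned plots use linear variables and have a polynomially small minimum bin width.

The unrestricted testing rate is $\rho_{n,d}$ (Ingster (1993), Guerre and Lavergne (2002)), and the rate for estimating $g$ is $\rho_{n,0}$ (Stone (1982)). Ordinary residual plots have $k=1$. In the worst case they therefore reveal a departure only when it is nearly large enough to be estimated outright.

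The exponent has a simple explanation. A smooth departure of size $\rho$ can be spread over $m^d$ coefficients, where $m=\rho^{-1/\beta}$. A plot sees about $m^k$ of them, and so receives a share $m^{k-d}$ of the noncentrality $n\rho^2$. This share must exceed the standard deviation $m^{k/2}$ of a chi-square statistic. The work lies in showing that neither the fine structure of a scatterplot nor a search over many plots does better.

Residual plots are treated at length by Cook (1998). Buja et al. (2009) turned their inspection into a formal test, and Li, Cook, Tanaka and VanderPlas (2023) compared such tests with conventional ones experimentally. Related formal methods include cumulative residual checks (Lin, Wei and Ying (2002)) and tests that maximize over directions. Lavergne and Patilea (2008) showed that a test of the latter kind has one-dimensional behavior against local alternatives of fixed shape. Arias-Castro, Pelletier and Saligrama (2018) stressed that such results leave the minimax curse of dimensionality in place. For the rules studied here, the curse becomes strictly worse. We know of no earlier minimax rate for them.

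Technically, the closest work is on testing under communication constraints (Acharya, Canonne and Tyagi (2020), Szabó, Vuursteen and van Zanten (2023)). The ratio $m^d/m^{k/2}$ has a counterpart there, and our Lemma 3 builds on the idea of chi-square contraction. In those problems, however, each observation is transmitted once through a finite channel. Here every observation appears in every plot, and a raw plot has unlimited resolution.

Section 2 defines the plots and tests. Lower bounds are stated in Section 3 for raw plots and in Section 4 for binned plots. Section 5 gives the matching upper bound and the comparison with Domain Splitting, and Section 6 discusses what remains open. Proofs are in Appendix A, apart from a geometric lemma proved in Appendix B.

## 2. Reading One Plot at a Time

We make the following assumptions throughout.

**(M0)** $Y_i=g(X_i)+\sigma Z_i$, $1\le i\le n$, with $\sigma\in[1/2,2]$.

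**(M1)** The $X_i$ are i.i.d. on $D=[0,1]^d$, with a density $f$ satisfying $0<f_-\le f\le f_+<\infty$.

**(M2)** The $Z_i$ are i.i.d. standard normal and independent of the design.

Let $\mathcal L$ be the set of functions $b_0+b^Tx$. Let $H(\beta,L)$ be the ball of radius $L$ in the Hölder space of functions on $D$ whose derivatives of order $\lceil\beta\rceil-1$ are Hölder continuous with exponent $\beta-\lceil\beta\rceil+1$. We write $\|\cdot\|$ for the norm of $L^2(D)$ and $|\cdot|$ for the Euclidean norm. The null hypothesis is $g\in\mathcal L$, and the alternative is
$$\mathcal G(\rho)=\Big\{g\in\mathcal L+H(\beta,L):\ \inf_{l\in\mathcal L}\|g-l\|\ge\rho\Big\}.$$
We fix $\beta,L>0$, dimensions $1\le k\le d$, a degree $q\ge1$, a level $\alpha\in(0,1)$ and an exponent $\kappa\ge1$. The number of plots is $K\le n^\kappa$.

Let $e_i$ be the least squares residuals of the linear fit. Let $\tilde e_i$ be the residuals obtained after rounding each fitted coefficient to the nearest multiple of $n^{-1/2}\log n$. Rounding changes the fit by much less than any of the rates (1.1). It is needed only in Theorem 1.

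**(RP)** A *plotting variable* is a polynomial map $T$ on $D$, of degree at most $q$ and with at most $k$ components. Either it is constant, or its components have linearly independent gradients at some point. The *raw plot* against $T$ is the sample $(T(X_i),\tilde e_i)$, $1\le i\le n$.

For $k=1$ every polynomial of degree at most $q$ qualifies, including a predictor, a linear combination, or a product $x_1x_2$.

**(PT)** A test $\phi$ is *plotwise of level $\alpha$* if $\phi\le\sum_{j=1}^K\phi_j$, where $\phi_j\in[0,1]$ is a measurable function of the raw plot against some $T_j$, and
$$\sum_{j=1}^KE_{g,\sigma}\phi_j\le\alpha\quad\text{for all }g\in\mathcal L\text{ and all }\sigma.\tag{2.1}$$
Both $T_j$ and $\phi_j$ may depend on $f$, on the rounded coefficients, and on randomization independent of the data.

Plots against fitted values are thus included. A reader may use trend, spread, outliers or any other feature of a plot.

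**Example 1.** Compute a valid $p$-value from each plot, for instance by the lineup protocol of Buja et al. (2009). Every weighted Bonferroni test is plotwise. So is the test that rejects when at least half of the $p$-values are below $\alpha/2$.

**Example 2.** Compute from each plot a statistic $E_j\ge0$ with null expectation at most one, and reject if their average is at least $1/\alpha$. This test is plotwise, with $\phi_j=\min(1,\alpha E_j/K)$.

## 3. Asymptotic Behavior of Raw Plots

**Theorem 1.** *Assume* (M0)–(M2), *and let $\beta>0$. For every sequence of plotwise tests $\phi^{(n)}$ of level $\alpha$,*
$$\limsup_{n\to\infty}\ \inf\big\{E_{g,\sigma}\phi^{(n)}:\ g\in\mathcal G(\rho_{n,k}/\log^5n),\ \sigma\in[1/2,2]\big\}\le\alpha.$$

At this distance from the linear model, the guaranteed power is asymptotically no larger than the level. The proof uses a random departure with constant pointwise variance, whose contribution to the vertical spread is absorbed by $\sigma$. The likelihood ratio of any one plot then has a bounded moment of order $\log^2n$. A moment of such high order controls events of probability $1/K$, which a second moment would not do.

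## 4. Binned Plots and Exact Calibration

Since the plots are dependent, condition (2.1) can be conservative. We now remove it for plots that display local means.

**(BP)** Let $A$ be a $k\times d$ matrix with orthonormal rows, let $u\in\mathbb R^k$ and $0<h\le1$, and put $\pi=(A,u,h)$. The *bins* are the level sets of $x\mapsto\lfloor(Ax-u)/h\rfloor\in\mathbb Z^k$. If bin $B$ contains $n_B>0$ observations, let $\bar e_B$ be the mean of their unrounded residuals. The *binned plot* is the vector
$$s_\pi=(n_B^{1/2}\,\bar e_B)_{B:\,n_B>0}.$$

Let $\mathcal B_n$ consist of all $\pi$ with
$$h^{-k}\le n^{(4\beta+k)/(4\beta+2d-k)}.$$
When $\beta>k/4$, this admits bins finer, by a power of $n$, than those used by the test in Section 5.

**Theorem 2.** *Assume* (M0)–(M2), *$\beta>k/4$ and $\sigma=1$. Let $\delta=\delta_n\in(0,1]$. One can construct a random function $g$ and two response vectors $Y^0,Y^1$ on the same design such that:*

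(a) *$Y^0$ follows the model with regression function zero and, given $g$, the design and $Y^1$ follow the model with regression function $g$;*

(b) *with probability tending to one, $g\in\mathcal G(\delta^{1/2}\rho_{n,k}/\log^5n)$ and*
$$\sup_{\pi\in\mathcal B_n}|s_\pi(Y^1)-s_\pi(Y^0)|\le\delta/\log^6n.\tag{4.1}$$

The distance in (4.1) accumulates the discrepancies over all bins, each measured in standard errors. The two data sets thus have almost identical binned plots in all directions at once, including any direction found by searching the data.

We apply this to tests that reject as soon as one of the plots $\pi_1,\dots,\pi_K\in\mathcal B_n$ is flagged. Two kinds of flags are considered.

**(Fa)** Plot $j$ is flagged if $s_{\pi_j}+\delta\zeta_j\in R_j$. Here $R_j$ is any Borel set, and the reading errors $\zeta_j$ are independent standard normal vectors.

**(Fb)** Plot $j$ is flagged if adding a specified set of regressors, each constant on the bins of $\pi_j$, reduces the residual sum of squares by more than $t_j^2$.

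The plots, sets, regressors and thresholds may depend on the entire design and on independent randomization. In particular, the overall level may be calibrated exactly. Rule (Fb) includes one-term projection pursuit with binned fits. With one added regressor per flag, it also includes maxima of cumulative residuals over bins. The proof of Theorem 2 shows that $\mathcal B_n$ induces only polynomially many partitions of the sample, so for large $\kappa$ all of them may be used.

**Theorem 3.** *Assume* (M0)–(M2), *$\beta>k/4$ and $\sigma=1$. Let the tests $\phi^{(n)}$ reject when some plot is flagged, and let their rejection probability at $g=0$ be at most $\alpha$. Then*
$$\limsup_{n\to\infty}\ \inf_{g\in\mathcal G(\rho)}E_{g,1}\phi^{(n)}\le\alpha$$

(a) *for flags* (Fa), *with $\rho=\delta^{1/2}\rho_{n,k}/\log^5n$;*

(b) *for flags* (Fb), *with $\rho=\rho_{n,k}/\log^5n$.*

## 5. Detection Via Residual Plots and Via Domain Splitting

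A simple procedure attains the rate (1.1). Put
$$m=\lceil n^{2/(4\beta+2d-k)}\rceil,\qquad h=1/m,\qquad K=\lceil m^{d-k}\log n\rceil.\tag{5.1}$$
Draw $K$ independent plots $\pi=(A,u,h)$, with $A$ uniformly distributed and, independently, $u$ uniform on $[0,h]^k$. Let $\nu_\pi$ be the number of occupied bins and let $\hat\sigma^2=n^{-1}\sum e_i^2$. Flag $\pi$ if
$$|s_\pi|^2>\hat\sigma^2\,t_\pi^2,\qquad t_\pi^2=\nu_\pi+m^{k/2}\log^2n.\tag{5.2}$$

**Theorem 4.** *Assume* (M0)–(M2) *and $\beta>k/4$. Uniformly in $\sigma$ and in $g\in\mathcal L$, the expected number of flags tends to zero. Uniformly in $\sigma$ and in $g\in\mathcal G(\rho_{n,k}\log^2n)$, some plot is flagged with probability tending to one. These conclusions also hold:*

(i) *with $\tilde e_i$ in place of $e_i$;*

(ii) *for $\sigma=1$, with flags $|s_\pi+\delta\zeta|^2>(1+\delta^2)t_\pi^2$, where $0<\delta\le1$;*

(iii) *for $\sigma=1$, with flags* (Fb) *that add all bin indicators and use the threshold $t_\pi^2$.*

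Version (i) is plotwise for large $n$. Hence Theorem 1, Theorem 3(a) with fixed $\delta$, and Theorem 3(b) are all sharp up to logarithmic factors when $\beta>k/4$.

For comparison, split $D$ into $\lceil n^{2/(4\beta+d)}\rceil^d$ equal cubes and fit on each a polynomial of degree $\max(1,\lceil\beta\rceil-1)$. Compare this fit with the global linear fit by the $F$ test. For $\beta\le2$ the test uses just two points of the Domain Splitting graph. The following is essentially known (Guerre and Lavergne (2002), Baraud, Huet and Laurent (2003)); a short proof is included for completeness.

**Proposition 1.** *Assume* (M0)–(M2) *and $\beta>d/4$. This $F$ test has level $\alpha$. For any $a_n\to\infty$, its power tends to one uniformly over $\mathcal G(a_n\rho_{n,d})$.*

Consequently, when $k<d$, $\beta>d/4$ and $\delta$ is fixed, Domain Splitting detects the departure in Theorem 2 with probability tending to one. Table 1 expresses the difference in terms of sample size.

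Table 1. Exponent $a$ in the sample size $n\approx\rho^{-a}$ needed at distance or accuracy $\rho$, for $\beta=2$, ignoring logarithmic factors.

| | $d=2$ | $d=4$ | $d=7$ |
|---|---|---|---|
| Detection by Domain Splitting | 2.50 | 3.00 | 3.75 |
| Detection by residual plots, $k=1$ | 2.75 | 3.75 | 5.25 |
| Estimation of $g$ | 3.00 | 4.00 | 5.50 |

## 6. Discussion

The loss comes from reading the plots separately. Read jointly, the $d$ raw plots against the predictors determine all pairs $(X_i,\tilde e_i)$, because points can be matched by their ordinates. Tests that integrate over directions and calibrate the integral, such as that of Escanciano (2006), are not covered by our lower bounds.

A second way around the bounds is a plotting variable whose complexity grows with $n$. The index of a subdomain is such a variable. Theorem 1 shows that products and other polynomials of bounded degree are no substitute for it.

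Randomness of the design matters in Theorem 1. On a known fixed design with distinct points a generic projection is one-to-one, so a single plot of unlimited resolution identifies every observation.

Some cases remain open. We have not proved Theorem 1 for unrounded coefficients, nor a lower bound that combines exact calibration with arbitrary noiseless readings. For $\beta\le k/4$ we have only the lower bound of Theorem 1. No attempt was made to optimize the powers of $\log n$.

## Appendix A. Auxiliary Results and Proofs

Constants $c,C>0$ depend only on the fixed quantities of Section 2, and $n$ is taken sufficiently large. With $m$ as in (5.1),
$$m^{-\beta}\asymp\rho_{n,k},\qquad n\,m^{-2\beta-d}\asymp m^{-k/2}.\tag{A.1}$$
If $\beta>k/4$, then $nm^{-d}$ grows as a positive power of $n$. Let $\mathbf X$ be the design matrix of the linear model and $H$ its hat matrix. By Hoeffding's inequality, the smallest eigenvalue of $\mathbf X^T\mathbf X$ exceeds $cn$ outside an event of probability $O(e^{-cn})$. We use the bounded differences, Efron–Stein and Gaussian concentration inequalities as in Boucheron, Lugosi and Massart (2013, Theorems 6.2, 3.1 and 5.6).

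Choose a smooth $\psi\ge0$ supported in $[-1,1]^d$ with $\sum_{a\in\mathbb Z^d}\psi(x-a)^2=1$. For $a\in\{0,\dots,m\}^d$ put $\psi_a(x)=\psi(mx-a)$ and $D_a=D\cap m^{-1}(a+[-1,1]^d)$. No point belongs to more than $3^d$ of the sets $D_a$. Define
$$g_\xi=\tau\sum_a\xi_a\psi_a,\qquad\tau=\delta^{1/2}m^{-\beta}/\log^4n.\tag{A.2}$$
Hiding a random mean in the error variance is a device of Wang, Brown, Cai and Levine (2008). Weights whose squares sum to one are used for that purpose by Aronow and Lopatto (2026).

**Lemma 1.** *Let the $\xi_a$ be i.i.d. standard normal. With probability tending to one, $\max|\xi_a|\le\log n$ and $g_\xi\in\mathcal G(\delta^{1/2}\rho_{n,k}/\log^5n)$. For data generated from $g_\xi$, the least squares coefficients are $O_p(n^{-1/2})$.*

**Proof.** The bound on $\max|\xi_a|$ is a union bound. It makes the Hölder norm of $g_\xi$ at most $C\tau m^\beta\log n\to0$. Next, $E\|g_\xi\|^2=\tau^2$ and
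$$\operatorname{Var}\|g_\xi\|^2=2\tau^4\sum_{a,a'}\Big(\int_D\psi_a\psi_{a'}\Big)^2\le C\tau^4m^{-d}.$$
For any bounded $v$,
$$E\Big(\int_Dg_\xi v\Big)^2\le C\tau^2m^{-d}\sup|v|^2.\tag{A.3}$$
Applying (A.3) to an orthonormal basis of $\mathcal L$ shows that the distance from $g_\xi$ to $\mathcal L$ is $\tau(1+o_p(1))$. Applying it to $f$ and to $x_jf$ gives $E|\mathbf X^TY|^2\le Cn+Cn^2\tau^2m^{-d}\le Cn$, by (A.1). $\square$

The next lemma says that a plotting variable carries little information about the subdomain in which a point lies. It is proved in Appendix B.

**Lemma 2.** *For every plotting variable $T$,*
$$\sum_aE\big[P\{X\in D_a\mid T(X)\}^2\big]\le Cm^{k-d}\log m.$$

For the proof of Theorem 1 take $\delta=1$. Let $P_0$ be the model with $g=0$ and $\sigma=1$. Let $P_1$ be the mixture in which $g=g_\xi$, $\sigma^2=1-\tau^2$, and the $\xi_a$ are i.i.d. standard normal conditioned on $|\xi_a|\le\log n$. The conditioning event has probability tending to one, so Lemma 1 still applies.

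**Lemma 3.** *Let $T$ be a plotting variable, and let $M$ be the likelihood ratio of the sample $(T(X_i),Y_i)_{i\le n}$ under $P_1$ relative to $P_0$. If $p=\lceil\log^2n\rceil$, then $E_0M^p\le3$ for all $n$ beyond a bound not depending on $T$.*

**Proof.** Put $U=T(X)$, $\theta=\tau\log n$ and $w(y)=e^{y^2/16}$. Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_0$ for the inner product and norm in $L^2(P_0)$ of one observation. Under $P_0$, $X$ and $Y$ are independent and $E_0w(Y)^6<\infty$.

*Step 1: one observation.* Given $\xi$, the likelihood ratio of $(X,Y)$ is
$$1+\ell_\xi(x,y)=\sigma^{-1}\exp\Big\{\frac{y^2}2-\frac{(y-g_\xi(x))^2}{2\sigma^2}\Big\}.$$
That of $(U,Y)$ is $1+\bar\ell_\xi$, where $\bar\ell_\xi(u,y)=E\{\ell_\xi(X,y)\mid U=u\}$. Since $|g_\xi|\le C\theta$, we have $|\log(1+\ell_\xi)|\le C\theta(1+y^2)$. As $p\theta\to0$, it follows that
$$|\ell_\xi|\le C\theta w,\qquad\prod_{s=1}^r(1+\bar\ell_{\xi^s})\le2w\quad\text{for all }r\le p\text{ and }\xi^1,\dots,\xi^r.\tag{A.4}$$

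Without the conditioning, $g_\xi(x)$ is $N(0,\tau^2)$ for every $x$. In that case $E_\xi\ell_\xi=0$, and a normal integral gives $E_\xi E_0\ell_\xi(x,Y)^2=\tau^2/(1-\tau^2)\le1$. For fixed $x$ at most $3^d$ coefficients matter, and conditioning them removes an event of probability $O(e^{-(\log n)^2/2})$. The Cauchy–Schwarz and Jensen inequalities therefore give, under the conditioned prior,
$$\|E_\xi\bar\ell_\xi\|_0\le n^{-2}.\tag{A.5}$$

*Step 2: two concentration bounds.* Changing $\xi_a$ changes $\ell_\xi$ by at most $C\theta w(y)1_{D_a}(x)$. For a fixed function $v(U,Y)$, it changes $\langle v,\bar\ell_\xi\rangle=\langle v,\ell_\xi\rangle$ by at most
$$C\theta m^{-d/2}\{E_0v^21_{D_a}(X)\}^{1/2}.$$
The squares of these bounds sum to at most $C\theta^2m^{-d}\|v\|_0^2$. By bounded differences and (A.5),
$$E_\xi\exp\{np\langle v,\bar\ell_\xi\rangle\}\le\exp\{p\|v\|_0/n+Cn^2p^2\theta^2m^{-d}\|v\|_0^2\}.\tag{A.6}$$

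Now let $V=\|w\bar\ell_\xi\|_0$, so that $V\le C\theta$. Changing $\xi_a$ changes $w\bar\ell_\xi$ pointwise by at most $C\theta w^2P(X\in D_a\mid U)$. By Lemma 2, the squared norms of these bounds sum to at most $C\gamma^2$, where
$$\gamma^2=\theta^2m^{k-d}\log m.$$
Also, by (A.4), (A.5) and (A.1),
$$\|wE_\xi\bar\ell_\xi\|_0^2\le\|w^2E_\xi\bar\ell_\xi\|_0\,\|E_\xi\bar\ell_\xi\|_0\le C\theta n^{-2}\le\gamma^2.$$
The Efron–Stein inequality, applied pointwise, yields $E_\xi V^2\le C\gamma^2$. Bounded differences then give $P(V>C\gamma+t)\le e^{-ct^2/\gamma^2}$. Hence
$$E_\xi e^{tV^2}\le2\quad\text{whenever }t\gamma^2\le c.\tag{A.7}$$

*Step 3: the $p$th moment.* Take independent copies $\xi^1,\dots,\xi^p$, with corresponding $\bar\ell_s$ and $V_s$. For $0\le r\le p$ set
$$F_r=\prod_{s\le r}(1+\bar\ell_s),\qquad\mu_r=E_0F_r,\qquad v_r=(F_r-1)/\mu_r.$$
By Fubini's theorem, $E_0M^p=E\mu_p^n$. Since $F_r-1=\sum_{s\le r}F_{s-1}\bar\ell_s$, (A.4) implies $\|F_r-1\|_0\le2\sum_{s\le r}V_s\le Cp\theta$. Thus $\mu_r\ge1/2$ and
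$$\|v_r\|_0\le4\sum_{s\le r}V_s\le1.\tag{A.8}$$
Because $E_0\bar\ell_{r+1}=0$, we have $\mu_{r+1}/\mu_r=1+\langle v_r,\bar\ell_{r+1}\rangle$. Hölder's inequality gives
$$E\mu_p^n\le E\prod_{r<p}e^{n\langle v_r,\bar\ell_{r+1}\rangle}\le\max_{r<p}E\,e^{np\langle v_r,\bar\ell_{r+1}\rangle}.$$
The function $v_r$ is independent of $\xi^{r+1}$. Apply (A.6), and then (A.8) with Jensen's inequality, to obtain
$$E_0M^p\le e^{p/n}E\exp\{Cn^2p^4\theta^2m^{-d}V^2\}.$$
By (A.1), $n^2p^4\theta^2m^{-d}\gamma^2=O(\log^{-3}n)$. The lemma follows from (A.7). $\square$

**Proof of Theorem 1.** Let $\mathcal E$ be the event that all rounded coefficients vanish. Normal tail bounds give $P_0(\mathcal E^c)=O(e^{-c\log^2n})$, and Lemma 1 gives $P_1(\mathcal E^c)\to0$.

Let $\phi_j^0$ be the statistic $\phi_j$ computed with the rounded coefficients set to zero. Apart from randomization, it is a function of $(T_j(X_i),Y_i)_{i\le n}$ for a fixed $T_j$, and it equals $\phi_j$ on $\mathcal E$. Put $\alpha_j=E_0\phi_j^0$. Then $\sum\alpha_j\le\alpha+KP_0(\mathcal E^c)=\alpha+o(1)$.

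Lemma 3 is uniform in $T$, so it remains valid after averaging over the randomization. Two applications of Hölder's inequality give
$$E_1\phi^{(n)}\le o(1)+3^{1/p}\sum_j\alpha_j^{1-1/p}\le o(1)+(3K)^{1/p}\Big(\sum_j\alpha_j\Big)^{1-1/p}\le\alpha+o(1).$$
By Lemma 1 the prior gives probability $1-o(1)$ to the alternative, which proves the theorem. $\square$

**Proof of Theorem 2.** Use (A.2) with unconditioned normal coefficients. Given the design, the covariance matrix $\Gamma$ of $(g_\xi(X_i))_i$ has entries in $[0,\tau^2]$. Its entry $\Gamma_{ii'}$ vanishes unless $X_{i'}$ lies in the cube of side $4/m$ centered at $X_i$. With $Z$ standard normal in $\mathbb R^n$, put
$$Y^0=Z,\qquad Y^1=(I+\Gamma)^{1/2}Z,\qquad R=(I+\Gamma)^{1/2}-I.$$
Then $Y^1$ has the mixture distribution of the responses. Drawing $g$ from its posterior distribution given the design and $Y^1$ establishes (a). The first part of (b) is Lemma 1.

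Intersections of a cube with a bin form a Vapnik–Chervonenkis class. By the relative deviation inequality (Boucheron, Bousquet and Lugosi (2005, Theorem 5.1)), with probability tending to one every such set $S$, and every cube $S$, contains at most $2nP(X\in S)+C\log n$ design points. Fix a design with this property. Bounding row sums gives
$$\|\Gamma\|_{\rm op}\le C\tau^2nm^{-d}.$$

Let $P_\pi$ project $\mathbb R^n$ onto the vectors that are constant on bins. At most $Ch^{-k}$ bins meet $D$, and each meets a cube of side $4/m$ in volume at most $Ch^km^{k-d}$. For $\pi\in\mathcal B_n$ we have $h^{-k}\le Cnm^{k-d}$. Therefore
$$\operatorname{tr}(P_\pi\Gamma)=\sum_B\frac1{n_B}\sum_{X_i,X_{i'}\in B}\Gamma_{ii'}\le C\tau^2h^{-k}(nh^km^{k-d}+\log n)\le C\tau^2nm^{k-d}\log n.$$
Let $P_\pi^+$ project onto the sum of the ranges of $P_\pi$ and $H$. The difference $P_\pi^+-P_\pi$ is a projection of rank at most $d+1$, so the last bound also holds for $\operatorname{tr}(P_\pi^+\Gamma)$. Since $R^2\le\|\Gamma\|_{\rm op}\Gamma/4$ in the positive semidefinite order,
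$$E_Z|P_\pi^+RZ|^2\le C\tau^4n^2m^{k-2d}\log n\le C\delta^2/\log^{15}n.\tag{A.9}$$

The projection $P_\pi^+$ depends only on the induced partition of the sample. We may take $u/h\in[0,1)^k$. For each row $v^T$ of $A/h$, with offset $b\in[0,1)$, the bin labels are determined by the signs of $v^TX_i-b-j$, for $i\le n$ and integers $|j|\le Cn$. These are $O(n^2)$ affine functions of $(v,b)\in\mathbb R^{d+1}$, and they have $O(n^{2(d+1)})$ sign patterns. There are thus at most $n^C$ partitions.

Gaussian concentration, (A.9) and a union bound now give, with probability tending to one,
$$\sup_{\pi\in\mathcal B_n}|P_\pi^+(Y^1-Y^0)|\le\delta/\log^6n.\tag{A.10}$$
Finally, $|s_\pi(Y^1)-s_\pi(Y^0)|=|P_\pi(I-H)(Y^1-Y^0)|$ and $P_\pi(I-H)=P_\pi(I-H)P_\pi^+$. This proves (4.1). $\square$

The next lemma adapts an argument of Nazarov (2003) for polytopes.

**Lemma 4.** *Let $Q_1,\dots,Q_K$ be nonzero orthogonal projections on $\mathbb R^n$, let $t_j\ge0$, and let $Z$ be standard normal. For $0<\eta\le1$,*
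$$P\big\{-\eta<\max_j(|Q_jZ|-t_j)\le0\big\}\le C\eta\log n+Ke^{-(\log n-1)^2/2}.$$

**Proof.** The $\chi_\nu$ density is log-concave, so its hazard rate is increasing. At $t=\sqrt\nu+\log n$ the reciprocal of the hazard rate is
$$\int_0^\infty(1+s/t)^{\nu-1}e^{-ts-s^2/2}\,ds\ge\int_0^\infty e^{-(2\log n+1)s-s^2}\,ds\ge c/\log n.$$
The hazard rate is therefore at most $C\log n$ on $[0,\sqrt\nu+\log n]$.

Let $\nu_j$ be the rank of $Q_j$, and let $\mathcal A_j$ be the event that $j$ is the first maximizing index. If $t_j>\sqrt{\nu_j}+\log n$, then $P(|Q_jZ|>t_j-\eta)\le e^{-(\log n-1)^2/2}$.

For any other $j$, condition on $(I-Q_j)Z$ and on the direction of $Q_jZ$. The radius $|Q_jZ|$ is still $\chi_{\nu_j}$ distributed. Increasing it by $s$ increases every other $|Q_lZ|$ by at most $s$, so $\mathcal A_j$ corresponds to an upper half-line of radii. The hazard bound gives
$$P(\mathcal A_j,\ t_j-\eta<|Q_jZ|\le t_j)\le C\eta\log n\;P(\mathcal A_j).$$
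Sum over the disjoint events $\mathcal A_j$. $\square$

**Proof of Theorem 3.** Use the construction of Theorem 2 and put $\eta=\log^{-6}n$. It suffices to show that the rejection probability for $Y^1$ exceeds that for $Y^0$ by at most $o(1)$.

(a) Condition on everything except the reading errors, and suppose (4.1) holds. The flags are then independent, with probabilities $p_j^0$ for $Y^0$ and $p_j^1$ for $Y^1$. The two normal laws seen by reader $j$ have means at most $\eta$ standard deviations apart. Under the second law, their likelihood ratio exceeds $\lambda=e^{2\eta\log n}$ with probability at most $\epsilon=e^{-(\log n)^2/2}$. Hence $p_j^1\le p_j^*+\epsilon$, where $p_j^*=\min(1,\lambda p_j^0)$.

Take independent flags with probabilities $p_j^*$ and retain each independently with probability $1/\lambda$. The retained flags have probabilities at most $p_j^0$. If there was a flag, at least one is retained with probability at least $1/\lambda$. Thus
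$$1-\prod_j(1-p_j^1)\le\lambda\Big\{1-\prod_j(1-p_j^0)\Big\}+K\epsilon.$$
Since $\lambda\to1$ and $K\epsilon\to0$, taking expectations proves (a).

(b) Take $\delta=1$. The reduction in the residual sum of squares is $|Q_jY|^2$, for a projection $Q_j$ whose range lies in that of $P_{\pi_j}^+$. Indices with $Q_j=0$ can be dropped. By (A.10), $|Q_jY^1|\le|Q_jY^0|+\eta$ for all $j$, with probability tending to one. Apply Lemma 4 conditionally on the design and the randomization. $\square$

For the upper bound we use the Fourier slice identity of tomography (Natterer (1986)). For a function $r$ on $D$, let $\bar r_\pi(X)$ be the conditional mean of $r(X)$ given the bin of $X$, and put $\lambda_\pi=E\bar r_\pi(X)^2$.

**Lemma 5.** *Let $r\in H(\beta,CL)$ with $\|r\|\ge m^{-\beta}\log n$, and draw $\pi$ as in Section 5. Then $\lambda_\pi\ge cm^{k-d}\|r\|^2$ with probability at least $cm^{k-d}$.*

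**Proof.** Extend $r$ to $\mathbb R^d$ by higher order reflection in the faces of $D$, followed by a smooth cutoff. This operation is bounded in both the Hölder norm and the $L^2$ norm. Convolve the extension with $m^d\chi(m\,\cdot)$, where $\hat\chi$ is smooth, even, supported in the unit ball and equal to one near zero. The result $\tilde r$ has spectrum in $\{|\omega|\le m\}$, has $L^2$ norm at most $C\|r\|$, and is within $Cm^{-\beta}$ of $r$ on $D$.

With $F=rf1_D$, it follows that $\int F\tilde r\ge f_-\|r\|^2-Cm^{-\beta}\|r\|\ge c\|r\|^2$. Plancherel's theorem and Cauchy–Schwarz give
$$\int_{|\omega|\le m}|\hat F(\omega)|^2d\omega\ge c\|r\|^2.\tag{A.11}$$

Every bin has probability at most $Ch^k$, so $\lambda_\pi\ge ch^{-k}\sum_B(\int_BF)^2$. The image of the signed measure $F(x)\,dx$ under $A$ has Fourier transform $\hat F(A^Tt)$. Averaging over $u$ and using Plancherel's theorem in $\mathbb R^k$,
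$$E_u\lambda_\pi\ge c\int|\hat F(A^Tt)|^2\prod_{j=1}^k\Big(\frac{\sin(ht_j/2)}{ht_j/2}\Big)^2dt\ge c\int_{|t|\le m}|\hat F(A^Tt)|^2dt.$$
The vector $A^Tt$ is uniform on the sphere of radius $|t|$ in $\mathbb R^d$. Polar coordinates and (A.11) yield
$$E\lambda_\pi\ge c\int_{|\omega|\le m}|\omega|^{k-d}|\hat F(\omega)|^2d\omega\ge cm^{k-d}\|r\|^2.$$
Since always $\lambda_\pi\le f_+\|r\|^2$, the claim follows. $\square$

**Proof of Theorem 4.** We treat rounded and unrounded residuals together, writing $e$ for either vector. Rounding moves this vector by at most $C\log n$. Note that $|s_\pi|=|P_\pi e|$ and $\nu_\pi\le\min(n,Cm^k)$.

Let $g\in\mathcal L$ and fix $\pi$. Outside an event of probability $O(e^{-c\log^2n})$,
$$|e-\sigma Z|\le C\log n,\qquad|P_\pi Z|\le\sqrt{\nu_\pi}+\log n,\qquad|Z|\ge\sqrt n-\log n.$$
These imply $|s_\pi|^2/\hat\sigma^2\le\nu_\pi+Cm^{k/2}\log n<t_\pi^2$. The expected number of flags thus tends to zero.

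Under the alternative, let $r$ be $g$ minus its projection on $\mathcal L$ in $L^2(f\,dx)$, and put $\mathbf r=(r(X_i))_i$. Then $r\in H(\beta,CL)$ and $\|r\|\ge\rho_{n,k}\log^2n$. By Lemma 5, with probability at least $1-(1-cm^{k-d})^K\to1$ one of the plots satisfies
$$n\lambda_\pi\ge cnm^{k-d}\|r\|^2\ge cm^{k/2}\log^4n.\tag{A.12}$$
Fix such a plot; its choice does not involve the data.

The sums $\sum\bar r_\pi(X_i)r(X_i)$ and $\sum\bar r_\pi(X_i)^2$ both have mean $n\lambda_\pi$ and variance at most $Cn\lambda_\pi$. By Cauchy–Schwarz,
$$\Lambda:=|P_\pi\mathbf r|^2\ge\frac{\{\sum\bar r_\pi(X_i)r(X_i)\}^2}{\sum\bar r_\pi(X_i)^2}=n\lambda_\pi(1+o_p(1)).$$
Since $\mathbf X^T\mathbf r$ has mean zero, $|H\mathbf r|=O_p(1)$, and so $|e-\mathbf r-\sigma Z|=O_p(\log n)$. Consequently
$$|s_\pi|^2=\sigma^2\nu_\pi+\Lambda+O_p\{(m^{k/2}+\Lambda^{1/2})\log n\}.$$
Also $\hat\sigma^2=\sigma^2+Er(X)^2+O_p(n^{-1/2}\log n)$, whence
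$$\hat\sigma^2t_\pi^2\le\sigma^2\nu_\pi+Cm^k\|r\|^2+O_p(m^{k/2}\log^2n).$$
By (A.12) and $m^d=o(n)$, the term $\Lambda$ dominates all terms other than $\sigma^2\nu_\pi$. The plot is therefore flagged with probability tending to one. All bounds are uniform in $g$ and $\sigma$.

For (ii), repeat the argument with normal noise of known variance $1+\delta^2$ in each coordinate of the plot. For (iii), the statistic is $|P_\pi^+e|^2\ge|s_\pi|^2$, and under the null hypothesis it is chi-square with at most $\nu_\pi$ degrees of freedom. $\square$

**Proof of Proposition 1.** Take $k=d$ in (5.1). The $F$ test has level $\alpha$ conditionally on the design, and its numerator has $\nu\le Cm^d=o(n)$ degrees of freedom. The piecewise polynomials approximate $g$ uniformly within $Cm^{-\beta}$. With $r$ as above, the noncentrality of the numerator therefore satisfies
$$\Lambda\ge|(I-H)\mathbf r|^2-Cnm^{-2\beta}\ge ca_n^2m^{d/2}$$
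with probability tending to one.

The reduction in the residual sum of squares is $\sigma^2\nu+\Lambda+O_p(m^{d/2}+\Lambda^{1/2})$. The residual mean square is $\sigma^2+O_p(m^{-2\beta}+n^{-1/2})$, and the critical value is $1+O(\nu^{-1/2})$. The reduction required for rejection is thus $\sigma^2\nu+O_p(m^{d/2}+m^{d-2\beta})$. Since $d-2\beta<d/2$, the power tends to one. $\square$

## Appendix B. Polynomial Plotting Variables

Say that a semialgebraic set has *bounded complexity* if the number and degrees of its defining polynomials are bounded in terms of $d$ and $q$. Let $\mathcal H^j$ denote $j$-dimensional Hausdorff measure. We use three known facts.

**(S1)** If $P\ne0$ is a polynomial of degree at most $s$, where $s\ge1$, then $\{x\in D:|P(x)|\le t\max_D|P|\}$ has volume at most $Ct^{1/s}$ (Brudnyi and Ganzburg (1973)).

**(S2)** A semialgebraic set of bounded complexity and dimension at most $j$, contained in a cube of side $s$, has $\mathcal H^j$ measure at most $Cs^j$ (Yomdin and Comte (2004, Chapter 5)).

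**(S3)** If $\Omega$ has bounded complexity and $T$ is a plotting variable, then $T$ maps some semialgebraic subset of $\Omega$ of bounded complexity bijectively onto $T(\Omega)$. This is definable choice, with the coefficients as parameters (van den Dries (1998, Chapter 6)).

**Proof of Lemma 2.** For constant $T$ the sum is $O(m^{-d})$. The asserted bound increases with $k$, so we may assume that $T$ has exactly $k$ components. Let $J=\det(T'T'^T)^{1/2}$, where $T'$ is the Jacobian matrix, and rescale $T$ so that $\max_DJ=1$. Partition $D$ into
$$\Omega_l=\{2^{-l-1}<J\le2^{-l}\},\quad0\le l<l_0,\qquad\text{and}\qquad\Omega_*=\{J\le2^{-l_0}\}.$$
Applying (S1) to the polynomial $J^2$, we can choose $l_0\le C\log m$ so that $\Omega_*$ has volume at most $m^{-d}$.

Let $N$ be the index of the set containing $X$. By Jensen's inequality and the bounded overlap of the $D_a$,
$$\sum_aE\big[P(X\in D_a\mid T)^2\big]\le3^dE\max_aP(X\in D_a\mid T,N).\tag{B.1}$$
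The event $X\in\Omega_*$ contributes $O(m^{-d})$ to the last expectation. By the coarea formula, the event $X\in\Omega_l$ contributes
$$\int_{T(\Omega_l)}\max_a\Big\{\int_{T^{-1}(t)\cap D_a\cap\Omega_l}\frac fJ\,d\mathcal H^{d-k}\Big\}\,dt.\tag{B.2}$$
Since $J>0$ on $\Omega_l$, the fibers there have dimension at most $d-k$. By (S2), the inner integral is at most $C2^lm^{k-d}$.

It remains to bound the volume of $T(\Omega_l)$, for which we follow Yomdin's method for near-critical values. Let $\Sigma\subset\Omega_l$ be the set given by (S3). Its dimension is at most $k$, so $\mathcal H^k(\Sigma)\le C$ by (S2). The Jacobian of $T$ restricted to any $k$-plane is at most $J$, by the Cauchy–Binet formula. The area formula then bounds the volume of $T(\Omega_l)=T(\Sigma)$ by $C2^{-l}$.

Hence (B.2) is at most $Cm^{k-d}$. Summing over $l<l_0$ in (B.1) completes the proof. $\square$

## References

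Acharya, J., Canonne, C. L. and Tyagi, H. (2020). Inference under information constraints I: Lower bounds from chi-square contraction. *IEEE Trans. Inform. Theory* **66**, 7835-7855.

Arias-Castro, E., Pelletier, B. and Saligrama, V. (2018). Remember the curse of dimensionality: The case of goodness-of-fit testing in arbitrary dimension. *J. Nonparametr. Statist.* **30**, 448-471.

Aronow, P. M. and Lopatto, P. (2026). Nearly-minimax variance estimation under rough random design. arXiv:2607.13170.

Baraud, Y., Huet, S. and Laurent, B. (2003). Adaptive tests of linear hypotheses by model selection. *Ann. Statist.* **31**, 225-251.

Boucheron, S., Bousquet, O. and Lugosi, G. (2005). Theory of classification: A survey of some recent advances. *ESAIM Probab. Stat.* **9**, 323-375.

Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities.* Oxford University Press, Oxford.

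Brudnyi, Yu. A. and Ganzburg, M. I. (1973). On an extremal problem for polynomials in $n$ variables. *Math. USSR Izv.* **7**, 345-356.

Buja, A., Cook, D., Hofmann, H., Lawrence, M., Lee, E.-K., Swayne, D. F. and Wickham, H. (2009). Statistical inference for exploratory data analysis and model diagnostics. *Phil. Trans. Roy. Soc. A* **367**, 4361-4383.

Cook, R. D. (1998). *Regression Graphics.* Wiley, New York.

Escanciano, J. C. (2006). A consistent diagnostic test for regression models using projections. *Econometric Theory* **22**, 1030-1051.

Guerre, E. and Lavergne, P. (2002). Optimal minimax rates for nonparametric specification testing in regression models. *Econometric Theory* **18**, 1139-1171.

Ingster, Yu. I. (1993). Asymptotically minimax hypothesis testing for nonparametric alternatives, I-III. *Math. Methods Statist.* **2**, 85-114, 171-189, 249-268.

Lavergne, P. and Patilea, V. (2008). Breaking the curse of dimensionality in nonparametric testing. *J. Econometrics* **143**, 103-122.

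Li, W., Cook, D., Tanaka, E. and VanderPlas, S. (2023). A plot is worth a thousand tests: Assessing residual diagnostics with the lineup protocol. arXiv:2308.05964.

Lin, D. Y., Wei, L. J. and Ying, Z. (2002). Model-checking techniques based on cumulative residuals. *Biometrics* **58**, 1-12.

Müller, H.-G. and Zhao, P.-L. (1999). Domain splitting in regression analysis. *Statistica Sinica* **9**, 571-594.

Natterer, F. (1986). *The Mathematics of Computerized Tomography.* Wiley, New York.

Nazarov, F. (2003). On the maximal perimeter of a convex set in $\mathbb R^n$ with respect to a Gaussian measure. In *Geometric Aspects of Functional Analysis*, Lecture Notes in Math. **1807**, 169-187. Springer, Berlin.

Stone, C. J. (1982). Optimal global rates of convergence for nonparametric regression. *Ann. Statist.* **10**, 1040-1053.

Szabó, B., Vuursteen, L. and van Zanten, H. (2023). Optimal high-dimensional and nonparametric distributed testing under communication constraints. *Ann. Statist.* **51**, 909-934.

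van den Dries, L. (1998). *Tame Topology and O-minimal Structures.* Cambridge University Press, Cambridge.

Wang, L., Brown, L. D., Cai, T. T. and Levine, M. (2008). Effect of mean on variance function estimation in nonparametric regression. *Ann. Statist.* **36**, 646-664.

Yomdin, Y. and Comte, G. (2004). *Tame Geometry with Application in Smooth Analysis.* Lecture Notes in Math. **1834**. Springer, Berlin.
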